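\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\Loc}{\mathcal L}
\newcommand{\Crs}{\mathcal C}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Upper and lower bounds for two-level preconditioners for multicompartment reaction-diffusion problems on non-matching meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-level preconditioners for composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems, such as the cardiac EMI model, when each cell is meshed independently. We use piecewise linear elements of size $h$ on shape-regular polyhedral cells of size $H$, in two and three dimensions, with exactly integrated membrane terms. We construct an overlapping Schwarz preconditioner with one locally supported coarse function per cell. With overlap $\delta$, its condition number on matching meshes is $O(H/\delta)$, uniformly in the time step $\tau$ and in all coefficients. On non-matching meshes with $\delta=H$, it is $O(1+C_mh^3/(\tau\sigma H^2))$, where $C_m$ is the membrane capacitance and $\sigma$ a lower bound for the conductivities. In three dimensions this order is optimal, in the worst case over the meshes, among all coarse spaces with fewer than $H/(40h)$ functions per cell. A lower bound of the same kind holds for every symmetric preconditioner made of a short-range part and a low-rank part, including GDSW and BDDC. Conversely, $O(H/h)$ coarse functions per cell remove the dependence on $\tau$. In two dimensions $O(1)$ functions per cell do so, at the price of an additive term $(1+\log(H/h))^2$.
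\end{abstract}

\section{Introduction}

This work concerns the linear systems that arise at each time step of a multicompartment reaction-diffusion problem, in which potentials on neighboring compartments interact through their jump. The main example is the EMI (Extracellular - Membrane - Intracellular) model of excitable tissue \cite{tveito}. Composite Discontinuous Galerkin (DG) discretizations give each cell its own finite element space, so the cells can in principle be meshed one at a time. A solver for these systems should be insensitive to the number of cells, the mesh size $h$, the conductivities $\sigma_i$ and the time step $\tau$. Its coarse problem should have only a few unknowns per cell.

Several Domain Decomposition methods have been designed with this goal. Huynh, Pavarino and Scacchi \cite{hps} adapted the generalized Dryja-Smith-Widlund (GDSW) preconditioner \cite{dkw} to this setting. For two-dimensional cells of size $H$ with matching nodes, they state a bound proportional to
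\[
\max_i\sigma_i\,\Big(1+\frac Hh\Big)\Big(1+\frac1{\tau\min_i\sigma_i}\Big)\Big(1+\log\frac Hh\Big)^2 .
\]
They do not observe the dependence on $\tau$ in their tests, they introduce the matching assumption as a simplification, and they leave three dimensions open. Polylogarithmic estimates for Balancing Domain Decomposition by Constraints (BDDC) are given in \cite{bddc2} in two dimensions and in \cite{bddc3} in three. A polylogarithmic bound independent of $\tau$ was recently obtained for a mixed discretization on a conforming mesh \cite{chu}. Multigrid solvers are studied in \cite{benedusi,budisa}. Non-matching meshes are covered by the theory of composite DG methods for elliptic problems \cite{dgs}, but there the jump is penalized with a weight of order $\sigma/h$. In the EMI model the weight is $C_m/\tau$, where $C_m$ is the membrane capacitance, and it has no relation to the mesh.

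We ask whether a small coarse problem and robustness in $\tau$ can be had together when the cells are meshed independently. The answer is yes in two dimensions and no in three. For linear elements on quasi-uniform meshes of shape-regular polyhedral cells, and for an overlap $h\le\delta\le H$, we prove the following results. Here $\gamma=C_mh/(\tau\sigma)$ when the coefficients are constant; the general definition is \eqref{gamma}.
\begin{itemize}
\item[i)] One locally supported coarse function per cell gives the condition number bound
\[
C\,\frac H\delta+C\,\gamma\,\frac{h^2}{\delta^2}\Big(1+\frac h\delta\log\frac H\delta\Big)
\]
in two and three dimensions (Theorem \ref{thm:cell}). On matching meshes the second term is absent, so the bound contains no logarithm, no time step and no coefficient.
\item[ii)] In three dimensions there are meshes on which every coarse space with fewer than $H/(40h)$ functions per cell gives a condition number of at least $c\gamma h^2/\delta^2$ (Theorem \ref{thm:lower}). These are voxel meshes with the same nodes on both sides of each membrane; only some diagonals differ. The argument applies to any symmetric preconditioner made of a short-range part and a low-rank part. It also gives a lower bound for the number of Conjugate Gradient iterations (Corollary \ref{cor:cg}).
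\item[iii)] The bound $CH/\delta$ holds on non-matching meshes, for all time steps and coefficients, with $O(H/h)$ coarse functions per cell in three dimensions. In two dimensions, $O(1)$ functions per cell give $C(H/\delta+(1+\log(H/h))^2)$ (Theorem \ref{thm:wire}).
\end{itemize}
Thus, in three dimensions and with $\delta=H$, the worst-case order of the condition number does not improve when the coarse space grows from one function per cell to a fixed fraction of $H/h$. A larger multiple of $H/h$ makes it bounded.

Several of our tools are adapted from earlier work. The coarse functions are weighted sums of constrained local energy minimizers, as in BDDC \cite{dohrmann}, but on overlapping patches. Energy minimizers with prescribed averages, either global or truncated by oversampling, are used in \cite{svz,wck}. The reduction to one inequality per patch follows the analysis of spectral coarse spaces \cite{geneo}. The face cut-off functions go back to \cite{dsw}, and the superapproximation argument to \cite{ns}. It is known that a robust method for a nearly singular problem must split the kernel of the dominant term \cite{lwxz,budisa}. Our lower bound shows that, on non-matching meshes in three dimensions, this can be impossible for every small coarse space.

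Section \ref{sec:model} describes the problem and Section \ref{sec:prec} the preconditioners. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} lists what remains open.

\section{A multicompartment problem on independently meshed cells}\label{sec:model}

{\bf The continuous model problem.} Let a polyhedral domain $\Omega\subset\R^d$, $d=2,3$, be divided into non-overlapping subdomains $\Omega_1,\dots,\Omega_N$, $N\ge2$, which we call cells. Two neighboring cells share a membrane $\Gamma_{ij}$, on which $\jump u=u_i-u_j$. The potentials satisfy
\[
\begin{cases}
-\dive(\sigma_i\nabla u_i)=0&\text{in }\Omega_i,\\
-\sigma_i\partial_{n_i}u_i=\sigma_j\partial_{n_j}u_j=C_m\,\partial_t\jump u+F(\jump u)&\text{on }\Gamma_{ij},\ i<j,\\
\sigma_i\partial_{n_i}u_i=0&\text{on }\partial\Omega_i\cap\partial\Omega,
\end{cases}
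\]
with constant conductivities $\sigma_i>0$. In the EMI model the current $F$ also depends on gating variables, which play no role here.

\medskip\noindent
{\bf Semidiscretization in time.} A backward Euler step with explicit reaction leads, as in \cite{hps}, to a linear problem for the form
\begin{equation}\label{form}
a(u,v)=\tau\sum_{i}\sigma_i\int_{\Omega_i}\nabla u_i\cdot\nabla v_i\,dx+\sum_{i<j}c_{ij}\int_{\Gamma_{ij}}\jump u\jump v\,ds ,
\end{equation}
with $c_{ij}=C_m$. We allow arbitrary constants $c_{ij}>0$, which also covers an implicit treatment of linear gap junctions. We write $a(u)=a(u,u)$, and denote the $L^2$ norm and the $H^1$ seminorm on a set $D$ by $\|\cdot\|_D$ and $|\cdot|_{1,D}$.

\medskip\noindent
{\bf The discrete problem.} We make two geometric assumptions.
\begin{itemize}
\item[(A1)] $\Omega$ has a conforming, shape-regular simplicial coarse mesh with element diameters comparable to $H$. Each $\Omega_i$ is a Lipschitz domain made of a bounded number of coarse simplices. The membrane $\Gamma_{ij}$ is the union of the closed $(d-1)$-dimensional coarse faces shared by $\Omega_i$ and $\Omega_j$.
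\item[(A2)] Each $\Omega_i$ has its own conforming, shape-regular simplicial mesh $\mathcal T_i$, with element diameters comparable to $h\le H$. Each $\Gamma_{ij}$ is a union of facets of $\mathcal T_i$, and also of $\mathcal T_j$.
\end{itemize}
Throughout, $C$ and $c$ are positive constants that depend only on the constants in (A1) and (A2). They do not depend on $N$, $H$, $h$, $\tau$, $\sigma_i$, $c_{ij}$ or the overlap.

Let $V_i$ be the space of continuous piecewise linear functions on $\mathcal T_i$, let $V=V_1\times\dots\times V_N$, and let $I^h$ denote nodal interpolation, performed cell by cell. Each time step requires the solution of a system $\K\mathbf u=\mathbf f$, where $\K$ is the matrix of \eqref{form} in the nodal basis. The kernel of $\K$ consists of the global constants. Projections and condition numbers always refer to $V/\R$.

A membrane $\Gamma_{ij}$ is called \emph{matching} if $\mathcal T_i$ and $\mathcal T_j$ induce the same triangulation on it. We set
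\begin{equation}\label{gamma}
\gamma=\max\Big\{\frac{c_{ij}\,h}{\tau\max(\sigma_i,\sigma_j)}\ :\ \Gamma_{ij}\text{ is not matching}\Big\},
\end{equation}
with $\gamma=0$ if all membranes are matching.

The \emph{wire basket} $\W$ is the union of the edges of the coarse mesh if $d=3$, and the set of its vertices if $d=2$. We shall use the following consequence of shape regularity.
\begin{itemize}
\item[(G)] Let $x$ lie on a coarse face $f$ shared by the simplices $T$ and $T'$. The open ball with center $x$ and radius $c_0\dist(x,\partial f)$ is contained in $T\cup T'$ and meets no coarse face other than $f$. In particular, $c_0\dist(x,\partial f)\le\dist(x,\W)\le\dist(x,\partial f)$.
\end{itemize}
Indeed, the barycentric coordinates of $T$ and $T'$ associated with the vertices of $f$ are at least $c\dist(x,\partial f)/H$ at $x$, and their gradients are bounded by $C/H$. They are therefore positive on the ball when $c_0$ is small.

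\section{The two-level Schwarz preconditioners}\label{sec:prec}

\subsection{Local spaces}

Fix an overlap $\delta$ with $h\le\delta\le H$. The local space $V_k'\subset V$ is spanned by the nodal basis functions, of any cell, whose node $x$ satisfies $\dist(x,\Omega_k)<\delta$. The choice $\delta=h$ corresponds to the minimal overlap of \cite{hps}. Given a coarse space $V^C\subset V$, the preconditioned operator is
\[
P_{ad}=P_0+\sum_{k=1}^NP_k ,
\]
where $P_0$ and $P_k$ are the $a$-orthogonal projections onto $V^C$ and $V_k'$.

\subsection{Coarse spaces}\label{sec:coarse}

Our coarse spaces all come from one construction, which has three ingredients.
\begin{itemize}
\item \emph{Patches.} A patch $\alpha$ is a set $I_\alpha$ of cells, with the space $V_\alpha=\prod_{i\in I_\alpha}V_i$. Its form $a_\alpha$ consists of the terms of \eqref{form} that involve only these cells. Each patch has a bounded number of cells, and each cell belongs to a bounded number of patches.
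\item \emph{Weights.} These are linear maps $\Theta_\alpha:V_\alpha\to V$ such that $\sum_\alpha\Theta_\alpha(u|_\alpha)=u$ for all $u\in V$.
\item \emph{Constraints.} Each cell has a vector $q_i$ of $m_i$ linearly independent functionals on $V_i$, the first of which is the mean value over $\Omega_i$.
\end{itemize}
Let $V_\alpha^0=\{w\in V_\alpha: q_iw_i=0\text{ for }i\in I_\alpha\}$. The form $a_\alpha$ is positive definite on this space. For $\xi=(\xi_i)_{i=1}^N$ with $\xi_i\in\R^{m_i}$, there is thus a unique minimizer $\mathcal H_\alpha\xi$ of $a_\alpha$ among the $w\in V_\alpha$ with $q_iw_i=\xi_i$ for $i\in I_\alpha$. We define $V^C$ as the range of the linear map
\[
\Phi\xi=\sum_\alpha\Theta_\alpha\mathcal H_\alpha\xi .
\]
It is spanned by $m_i$ functions for each cell $\Omega_i$. For the weights used below, these functions are supported in the patches that contain $\Omega_i$. They are computed by local linear solves, with no eigenvalue problem.

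\begin{lemma}\label{lem:abstract}
Let $\Lambda\ge1$. Suppose that, for every patch $\alpha$ and every $w\in V_\alpha^0$,
\begin{equation}\label{patch}
\Theta_\alpha w=\sum_{k\in I_\alpha}v_k,\qquad\text{with } v_k\in V_k'\text{ and }\sum_{k\in I_\alpha} a(v_k)\le\Lambda\,a_\alpha(w).
\end{equation}
Then $\cond(P_{ad})\le C\Lambda$.
\end{lemma}

\begin{proof}
Each term of \eqref{form} involves at most two cells. Since $\delta\le H$, each cell meets a bounded number of local spaces. Hence
\begin{equation}\label{color}
a\Big(\sum_kz_k\Big)\le C\sum_ka(z_k)\qquad\text{for all }z_k\in V_k',
\end{equation}
and $\lambda_{\max}(P_{ad})\le C$.

Given $u\in V$, let $\xi_i=q_iu_i$ and $w_\alpha=u|_\alpha-\mathcal H_\alpha\xi\in V_\alpha^0$. Since $\mathcal H_\alpha\xi$ is $a_\alpha$-orthogonal to $V_\alpha^0$, we have $a_\alpha(w_\alpha)\le a_\alpha(u|_\alpha)$. Moreover, $u-\Phi\xi=\sum_\alpha\Theta_\alpha w_\alpha$. We split each term by \eqref{patch} and collect in $z_k$ the pieces with index $k$. Then $u=\Phi\xi+\sum_kz_k$ and
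\[
\sum_ka(z_k)\le C\Lambda\sum_\alpha a_\alpha(u|_\alpha)\le C\Lambda\,a(u).
\]
By \eqref{color}, also $a(\Phi\xi)\le C\Lambda\,a(u)$. This stable decomposition gives $\lambda_{\min}(P_{ad})\ge c/\Lambda$; see \cite[Chapter 2]{tw}.
\end{proof}

\noindent
{\bf The cell coarse space.} There is one patch for each $k$, made of the cells at distance less than $\delta$ from $\Omega_k$. The only constraint is the mean value, so there is one coarse function per cell. Fix a smooth radial function $\eta$ that is positive in the open unit ball and zero outside it, and set
\[
\eta_\delta(x)=\delta^{-d}\eta(x/\delta),\qquad
\chi_k=\frac{\eta_\delta*1_{\Omega_k}}{\eta_\delta*1_\Omega},\qquad \Theta_kw=I^h(\chi_kw).
\]
By (A1), the denominator is at least $c$ on $\overline\Omega$. Therefore, on $\overline\Omega$,
\begin{equation}\label{chi}
\sum_k\chi_k=1,\qquad0\le\chi_k\le1,\qquad|\nabla\chi_k|\le C\delta^{-1},\qquad|\nabla^2\chi_k|\le C\delta^{-2},
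\end{equation}
and $\chi_k(x)=0$ when $\dist(x,\Omega_k)\ge\delta$.

\medskip\noindent
{\bf The wire basket coarse space.} There is one patch $\alpha=\{i,j\}$ for each membrane. For a fixed cell $\Omega_i$, let $j,k,l$ range over its neighbors and put $r_j(x)=\dist(x,\Gamma_{ij})$. Outside $\W$ at most one $r_j$ vanishes, so we can define
\[
\theta_{ij}=\frac{\prod_{l\ne j}r_l}{\sum_k\prod_{l\ne k}r_l}.
\]
On $\W$ we let $\theta_{ij}$ be the reciprocal of the number of neighbors. Then $\sum_j\theta_{ij}=1$. Moreover, $\theta_{ij}=1$ on $\Gamma_{ij}\setminus\W$ and $\theta_{ij}=0$ on $\Gamma_{il}\setminus\W$ for $l\neq j$. The function $\Theta_\alpha w$ is $I^h(\theta_{ij}w_i)$ on $\Omega_i$, $I^h(\theta_{ji}w_j)$ on $\Omega_j$, and zero on the other cells.

To define the constraints, let $\rho(x)=h+\dist(x,\W)$. By the Vitali covering lemma, there are points $x_s\in\Omega_i$ such that the balls $B(x_s,\rho(x_s)/10)$ are disjoint and the balls $B_s=B(x_s,\rho(x_s)/2)$ cover $\Omega_i$. The functionals $q_i$ are the following, after discarding any that depend linearly on earlier ones:
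\begin{itemize}
\item[(a)] the mean over $\Omega_i$;
\item[(b)] the values at the nodes of $\mathcal T_i$ that lie on $\W$;
\item[(c)] the means over the sets $B_s\cap T$ of positive measure, where $T$ is a coarse simplex of $\Omega_i$.
\end{itemize}
For $d=2$ we also consider the \emph{vertex coarse space}, which uses only (a) and (b).

\subsection{Technical tools}

Let $\chi$ take values in $[0,1]$, and let $\osc_K\chi$ be its oscillation over the vertices of a fine element $K$. If $v$ is affine on $K$, then
\begin{equation}\label{elem}
|I^h(\chi v)|_{1,K}^2\le C\big(|v|_{1,K}^2+h^{-2}(\osc_K\chi)^2\|v\|_K^2\big).
\end{equation}
To see this, write $I^h(\chi v)=\chi(x_0)v+I^h((\chi-\chi(x_0))v)$ for a vertex $x_0$ and apply an inverse inequality.

\begin{lemma}\label{lem:strip}
Let $v\in H^1(\Omega_i)$ have mean zero. For $r>0$, let
\[
D_r=\{x\in\Omega_i:\dist(x,\partial\Omega_i)\le r\},\qquad S_r=\{x\in\Gamma_{ij}:\dist(x,\W)\le r\}.
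\]
Then
\begin{equation}\label{strip}
\|v\|_{D_r}^2\le CrH\,|v|_{1,\Omega_i}^2,\qquad
\|v\|_{S_r}^2\le Cr\log\Big(2+\frac Hr\Big)|v|_{1,\Omega_i}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $H=1$. By the Poincar\'e inequality, it suffices to prove the bounds with the full $H^1$ norm, on one coarse simplex $T$ at a time. For $r\ge1$ they follow from the trace inequality, so let $r<1$. The first bound is the usual boundary layer estimate \cite[Lemma 3.10]{tw}.

By (G), the second reduces to a bound on the part of a face $f$ of $T$ within distance $Cr$ of $\partial f$. Extend $v|_T$ boundedly to $H^1(\R^d)$. If $d=2$, its trace $g$ on the line containing $f$ belongs to $H^{1/2}(\R)$. Write $g=g_1+g_2$, where $g_1$ contains the frequencies of modulus at most $1/r$. The Cauchy-Schwarz inequality and Plancherel's theorem give
\[
\|g_1\|_{L^\infty}^2\le C\log(2+1/r)\|g\|_{H^{1/2}}^2,\qquad\|g_2\|_{L^2}^2\le Cr\|g\|_{H^{1/2}}^2 .
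\]
This proves the bound on any interval of length $Cr$. If $d=3$, apply the two-dimensional bound in the planes orthogonal to an edge of $f$, and integrate along the line containing that edge.
\end{proof}

\begin{lemma}\label{lem:wire}
The wire basket construction has the following properties.
\begin{itemize}
\item[i)] $m_i\le CH/h$ if $d=3$, and $m_i\le C(1+\log(H/h))$ if $d=2$. For the vertex coarse space, $m_i\le C$.
\item[ii)] If $v\in V_i$ and all the means in (c) vanish, then $\|v/\rho\|_{\Omega_i}\le C|v|_{1,\Omega_i}$.
\item[iii)] $\osc_K\theta_{ij}\le Ch/\rho(x)$ for all $K\in\mathcal T_i$ and $x\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\rho$ is $1$-Lipschitz, so $\rho(x_s)/2\le\rho\le3\rho(x_s)/2$ on $B_s$. Since the smaller balls are disjoint, the $B_s$ have bounded overlap.

i) The integral of $\rho^{-d}$ over each smaller ball is at least $c$. The number of balls is therefore at most $C\int_U\rho^{-d}$, where $U$ is a ball of radius $CH$ around $\Omega_i$. Only a bounded number of coarse edges or vertices determine $\rho$ on $U$. In cylindrical or polar coordinates around each of them, the integral is at most
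\[
CH\int_0^\infty\frac{r\,dr}{(h+r)^3}\le C\frac Hh\quad(d=3),\qquad
C\int_0^{CH}\frac{r\,dr}{(h+r)^2}\le C\Big(1+\log\frac Hh\Big)\quad(d=2).
\]
By comparing volumes, at most $C(H/h)^{d-2}$ elements of $\mathcal T_i$ touch $\W$. This bounds the number of functionals in (b).

ii) Each set $B_s\cap T$ is convex and has diameter at most $\rho(x_s)$. On a convex set $D$, functions of mean zero satisfy $\|v\|_D\le\pi^{-1}\operatorname{diam}(D)\,|v|_{1,D}$ \cite{bebendorf}. Hence $\|v/\rho\|_{B_s\cap T}\le|v|_{1,B_s\cap T}$. We sum the squares over $s$ and $T$.

iii) For $j\ne l$, let $y\in\Gamma_{ij}$ and $y'\in\Gamma_{il}$ be nearest points to $x$. They lie on two different coarse faces, so (G) gives
\[
r_j+r_l\ge|y-y'|\ge c_0\dist(y,\W)\ge c_0(\dist(x,\W)-r_j).
\]
Thus $r_j+r_l\ge c\dist(x,\W)$. The function $\theta_{ij}$ is locally Lipschitz outside $\W$, and equals $r_j^{-1}/\sum_lr_l^{-1}$ outside the membranes. Almost everywhere, therefore,
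\[
|\nabla\theta_{ij}|=\Big|\sum_{l\ne j}\theta_{ij}\theta_{il}\Big(\frac{\nabla r_l}{r_l}-\frac{\nabla r_j}{r_j}\Big)\Big|
\le\sum_{l\ne j}\frac1{r_j+r_l}\le\frac C{\dist(x,\W)},
\]
where we used $\theta_{ij}\theta_{il}\le r_jr_l/(r_j+r_l)^2$. This proves the claim when $\dist(K,\W)\ge h$. Otherwise $\rho\le Ch$ on $K$, and the claim follows from $\osc_K\theta_{ij}\le1$.
\end{proof}

\section{Theoretical convergence rate bounds}\label{sec:upper}

\begin{theorem}\label{thm:cell}
Assume (A1), (A2) and $h\le\delta\le H$, with $d=2$ or $d=3$. With the cell coarse space, which has one function per cell,
\[
\cond(P_{ad})\le C\left[\frac H\delta+\gamma\,\frac{h^2}{\delta^2}\Big(1+\frac h\delta\log\frac H\delta\Big)\right].
\]
\end{theorem}

\begin{remark}
The bound reduces to $CH/\delta$ on matching meshes. It also does so on any meshes when $\gamma\le1$, that is, when the time step exceeds the charging time $C_mh/\sigma$ of one membrane element. Large values of $\gamma$ come from very small steps or from adjacent poorly conducting cells.
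\end{remark}

\begin{proof}
Let $w$ belong to the patch of $\Omega_k$ and have mean zero on each cell. Since $v=I^h(\chi_kw)$ belongs to $V_k'$, by Lemma \ref{lem:abstract} it suffices to bound $a(v)$ in terms of $a_k(w)$.

\smallskip\noindent
{\it Volume terms.} In $\Omega_i$, the gradient of $\chi_k$ vanishes outside $D_\delta$. By \eqref{chi}, \eqref{elem} and \eqref{strip},
\begin{equation}\label{vol}
|v_i|_{1,\Omega_i}^2\le C\big(|w_i|_{1,\Omega_i}^2+\delta^{-2}\|w_i\|_{D_{C\delta}}^2\big)\le C\frac H\delta|w_i|_{1,\Omega_i}^2 .
\end{equation}
Only one cell appears in this inequality, so it can be multiplied by $\tau\sigma_i$.

\smallskip\noindent
{\it Outer and matching membranes.} If $\Omega_i$ or $\Omega_j$ is not in the patch, then $\chi_k=0$ on $\Gamma_{ij}$ and both traces of $v$ vanish there. On a matching membrane inside the patch, $\jump v=I^h(\chi_k\jump w)$. Comparing nodal values facet by facet gives $\|\jump v\|_{\Gamma_{ij}}\le C\|\jump w\|_{\Gamma_{ij}}$.

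\smallskip\noindent
{\it Non-matching membranes.} Label the two cells so that $\sigma_i\ge\sigma_j$. We have
\[
\jump v=\chi_k\jump w-\varepsilon_i+\varepsilon_j,\qquad \varepsilon_l=\chi_kw_l-I^h(\chi_kw_l),\quad l=i,j.
\]
If $x\in\Gamma_{ij}$ and $\dist(x,\W)\ge\delta/c_0$, then by (G) one half of the ball $B(x,\delta)$ lies in $\Omega_i$ and the other in $\Omega_j$. At all such points $\chi_k$ has the same value, namely $1/2$ if $k\in\{i,j\}$ and $0$ otherwise. Thus $\varepsilon_l$ vanishes on $\Gamma_{ij}$, except on facets of $\mathcal T_l$ contained in $S=S_{C\delta}$. On such a facet $e$ the function $w_l$ is affine, so the interpolation error estimate and \eqref{chi} give
\begin{equation}\label{super}
\|\varepsilon_l\|_e\le Ch^2|\chi_kw_l|_{H^2(e)}\le Ch^2\big(\delta^{-1}|w_l|_{1,e}+\delta^{-2}\|w_l\|_e\big).
\end{equation}
All derivatives here are tangential.

For $l=j$ we transfer the right-hand side to the better conducting cell. Clearly $\|w_j\|_e\le\|w_i\|_e+\|\jump w\|_e$. Let $\bar w$ be the mean of $w_i$ over $e$. The inverse and Poincar\'e inequalities on $e$ give
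\[
|w_j|_{1,e}\le Ch^{-1}\|w_j-\bar w\|_e\le C\big(|w_i|_{1,e}+h^{-1}\|\jump w\|_e\big).
\]
We sum the squares of \eqref{super} over the facets and use $h\le\delta$, to obtain
\[
\|\jump v\|_{\Gamma_{ij}}^2\le C\Big(\|\jump w\|_{\Gamma_{ij}}^2+\frac{h^4}{\delta^2}|w_i|_{1,\Gamma_{ij}}^2+\frac{h^4}{\delta^4}\|w_i\|_S^2\Big).
\]
Since $\nabla w_i$ is piecewise constant, $|w_i|_{1,\Gamma_{ij}}^2\le Ch^{-1}|w_i|_{1,\Omega_i}^2$. The last term is bounded by \eqref{strip}. As $c_{ij}h\le\gamma\tau\sigma_i$, we arrive at
\[
c_{ij}\|\jump v\|_{\Gamma_{ij}}^2\le Cc_{ij}\|\jump w\|_{\Gamma_{ij}}^2
+C\gamma\frac{h^2}{\delta^2}\Big(1+\frac h\delta\log\frac H\delta\Big)\tau\sigma_i|w_i|_{1,\Omega_i}^2 .
\]
Each cell has a bounded number of membranes. Adding the volume and membrane estimates therefore gives \eqref{patch} with the stated constant.
\end{proof}

\begin{remark}
An extended extracellular space can be cut into pieces that satisfy (A1), with matching meshes and continuity imposed across the cuts. The identity $\jump v=I^h(\chi_k\jump w)$ shows that the weights preserve this continuity. Theorem \ref{thm:cell} and its proof then apply with all spaces restricted to functions that are continuous across the cuts.
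\end{remark}

The term with $\gamma$ arises because multiplication by $\chi_k$ changes the two traces in different ways. The wire basket construction avoids this by leaving the traces unchanged.

\begin{theorem}\label{thm:wire}
Assume (A1), (A2) and $h\le\delta\le H$. The wire basket coarse space has at most $CH/h$ functions per cell if $d=3$, and at most $C(1+\log(H/h))$ if $d=2$. For every value of $\gamma$, it gives
\[
\cond(P_{ad})\le C\,\frac H\delta .
\]
If $d=2$, the vertex coarse space has at most $C$ functions per cell and gives
\[
\cond(P_{ad})\le C\left[\frac H\delta+\Big(1+\log\frac Hh\Big)^2\right].
\]
\end{theorem}

\begin{proof}
The dimensions were bounded in Lemma \ref{lem:wire}. Let $\alpha=\{i,j\}$ and $w\in V_\alpha^0$. Write $\theta$ for $\theta_{ij}$ on $\Omega_i$ and for $\theta_{ji}$ on $\Omega_j$. With $\psi(x)=\max\{0,1-\dist(x,\Omega_i)/\delta\}$, we split
\[
\Theta_\alpha w=v'+v'',\qquad v'=I^h(\psi\theta w)\in V_i',\qquad v''=I^h((1-\psi)\theta w)\in V_j'.
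\]

\smallskip\noindent
{\it Membrane terms.} At a node on $\W$ we have $w=0$. At any other node of $\Gamma_{ij}$ we have $\psi=\theta=1$, and at any other node of the remaining membranes of the two cells we have $\theta=0$. Thus $v'$ has exactly the traces of $w$ on $\Gamma_{ij}$ and zero traces on the other membranes, while $v''$ has zero traces on all membranes. The membrane terms of $a(v')+a(v'')$ add up to $c_{ij}\|\jump w\|_{\Gamma_{ij}}^2$.

\smallskip\noindent
{\it Volume terms.} On each of the two cells $\Omega_l$, the gradient of $\psi$ is bounded by $1/\delta$ and vanishes outside $D_\delta$. By \eqref{elem} and Lemma \ref{lem:wire} iii),
\[
|v'|_{1,\Omega_l}^2+|v''|_{1,\Omega_l}^2\le C\big(|w_l|_{1,\Omega_l}^2+\|w_l/\rho\|_{\Omega_l}^2+\delta^{-2}\|w_l\|_{D_{C\delta}}^2\big).
\]
By Lemma \ref{lem:wire} ii) and \eqref{strip}, this is at most $C(H/\delta)|w_l|_{1,\Omega_l}^2$. Lemma \ref{lem:abstract} gives the first bound.

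For the vertex coarse space we replace Lemma \ref{lem:wire} ii) by the two-dimensional discrete Sobolev inequality \cite[Lemma 3.2]{dkw}. For $w_l\in V_l$ of mean zero, it states that $\|w_l\|_{L^\infty}^2\le C(1+\log(H/h))|w_l|_{1,\Omega_l}^2$. Hence
\[
\|w_l/\rho\|_{\Omega_l}^2\le\|w_l\|_{L^\infty}^2\int_{\Omega_l}\rho^{-2}\le C\Big(1+\log\frac Hh\Big)^2|w_l|_{1,\Omega_l}^2 ,
\]
and the rest of the proof is unchanged.
\end{proof}

\section{Lower bounds for the three-dimensional EMI model}\label{sec:lower}

We now show that, in three dimensions, one cannot avoid both the dependence on $\gamma$ in Theorem \ref{thm:cell} and the coarse dimension in Theorem \ref{thm:wire}.

\subsection{Voxel meshes with opposite diagonals}

Let $\Omega=(0,nH)^3$, $n\ge2$, be divided into $N=n^3$ cubic cells of side $H$, with coordinates $(x,y,z)$. Let $\sigma_i=\sigma$ and $c_{ij}=C_m$. Assume that $H/h$ is an even integer, and divide each cell into cubic voxels of side $h$.

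The \emph{standard} splitting of a voxel is the Kuhn splitting into six tetrahedra around the diagonal of direction $(1,1,1)$. The \emph{reflected} splitting uses the direction $(1,-1,1)$. The two splittings induce the same diagonal on the squares normal to the $y$-axis, and opposite diagonals on the horizontal squares, which are those normal to the $z$-axis.

Let $\mathcal J$ be a nonempty family of intervals $J=[y_J^-,y_J^+]\subset[0,nH]$, with a common length $R\geq h$, endpoints in $h\Z$ and mutual distances at least $2h$. We use the reflected splitting for the voxels that satisfy both of the following conditions:
\begin{itemize}
\item they lie in a layer $bH<z<(b+1)H$ with $b$ odd;
\item their $y$-range is contained in some $J\in\mathcal J$.
\end{itemize}
All other voxels have the standard splitting.

Within a layer, the splitting depends only on $y$. Hence each cell has a conforming mesh, and all vertical membranes are matching. On a horizontal membrane the two meshes have the same nodes, and their diagonals differ exactly on the squares whose $y$-range lies in some $J$. Assumptions (A1) and (A2) hold with absolute constants, and
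\[
\gamma=\frac{C_mh}{\tau\sigma}.
\]

For a horizontal square $Q$ with corner values $u_{00},u_{10},u_{01},u_{11}$, we define the \emph{twist} as $u_{11}-u_{01}-u_{10}+u_{00}$. The next lemma says that the membrane term controls the twist of each trace separately.

\begin{lemma}\label{lem:twist}
Let $Q$ be a square of a horizontal membrane on which the diagonals differ. For $u\in V$, the twist of either trace of $u$ on $Q$ is bounded in modulus by $Ch^{-1}\|\jump u\|_Q$.
\end{lemma}

\begin{proof}
Scale $Q$ to $[0,1]^2$, and let $t_1,t_2$ be the two twists. Up to affine functions, the two traces are $t_1\min(x,y)$ and $t_2\max(0,x+y-1)$. The functions $\min(x,y)$ and $\max(0,x+y-1)$ have kinks on different lines, so they are linearly independent modulo affine functions. Hence $|t_1|+|t_2|\le C\|\jump u\|_{[0,1]^2}$. Scaling back gives the claim.
\end{proof}

\subsection{Condition numbers}

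In this section, a \emph{preconditioner} is any symmetric matrix $\B$, acting as an approximate inverse of $\K$, that is positive definite on the vectors whose entries sum to zero. We identify such a vector $r$ with a linear functional on $V/\R$, and put
\[
\|r\|_*^2=\sup_{a(u)>0}\frac{r(u)^2}{a(u)} .
\]
Then $\cond(\B\K)$ is the ratio of the largest to the smallest value of $r^T\B r/\|r\|_*^2$. We say that a matrix \emph{couples} two nodes if the corresponding entry is nonzero.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ such that the following statements hold for the cubic cells above.
\begin{itemize}
\item[a)] For each $\delta\in[h,H]$ there are voxel meshes such that
\[
\cond(\B\K)\ge c_*\,\gamma\,\frac{h^2}{\delta^2}
\]
for every preconditioner $\B=\Loc+\Crs$ in which $\Loc$ couples only nodes of a common local space $V_k'$ and $\rank\Crs<NH/(40h)$. In particular, the bound holds for $P_{ad}$ with any coarse space of dimension less than $NH/(40h)$.
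\item[b)] For each integer $k$ with $1\le k\le n$ there are voxel meshes such that
\[
\cond(\B\K)\ge c_*\,\gamma\,\frac{h^2}{k^2H^2}
\]
for every preconditioner $\B=\Loc+\Crs$ in which $\Loc$ couples only nodes at distance less than $kH$ and $\rank\Crs<NH/(12kh)$.
\end{itemize}
The meshes do not depend on $\tau$, $\sigma$ or $C_m$. The matrices $\Loc$ and $\Crs$ may depend on all the data.
\end{theorem}

\begin{proof}
We construct many pairs of functionals that are nearly equal in the norm $\|\cdot\|_*$, although $\Loc$ does not couple their supports.

\smallskip\noindent
{\it The functionals.} A \emph{chain} is a triple $\mu=(b,p,J)$, where $1\le b\le n-1$, the integer $p$ is odd with $0<ph<nH$, and $J\in\mathcal J$. It describes the row of squares $[(p-1)h,ph]\times J\times\{bH\}$. The number of chains is
\begin{equation}\label{count}
M=(n-1)\,\frac{nH}{2h}\,|\mathcal J|\ge\frac{n^2H}{4h}\,|\mathcal J| .
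\end{equation}
For $u\in V$ and $y\in J$, set
\[
g(y)=u(ph,y,bH)-u((p-1)h,y,bH),
\]
where the values are taken from the cells directly below this row. The function $g$ has two one-sided values where the row crosses a vertical membrane. Let $\ell_\mu^\pm(u)=g(y_J^\pm)$, taken from inside $J$. These $2M$ functionals vanish on constants and involve disjoint pairs of degrees of freedom. For $\xi\in\R^M$, put $r^\pm=\sum_\mu\xi_\mu\ell_\mu^\pm$.

\smallskip\noindent
{\it The difference $r^+-r^-$ is small.} The number $g(y_J^+)-g(y_J^-)$ is a telescoping sum of at most $2R/h$ terms, of two kinds. The increment of $g$ along a square $Q$ of the row is the twist of the lower trace, and Lemma \ref{lem:twist} bounds it by $Ch^{-1}\|\jump u\|_Q$. The increment across a vertical membrane at $y$ is a difference of two nodal values of $\jump u$ on the square $Q=[(p-1)h,ph]\times\{y\}\times[bH-h,bH]$. The meshes match on this square, so the same bound holds.

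No square is used by two chains. The Cauchy-Schwarz inequality therefore gives
\[
\sum_\mu|\ell_\mu^+(u)-\ell_\mu^-(u)|^2\le\frac{CR}{h^3}\sum_{i<j}\|\jump u\|_{\Gamma_{ij}}^2\le\frac{CR}{C_mh^3}\,a(u),
\]
and hence
\begin{equation}\label{minus}
\|r^+-r^-\|_*^2\le\frac{CR}{C_mh^3}\,|\xi|^2 .
\end{equation}

\smallskip\noindent
{\it The sum $r^++r^-$ is large.} Let $\varphi_\mu\in V$ equal $1$ at all copies of the nodes $(ph,y,bH)$ with $y\in J\cap h\Z$, and $0$ at all other nodes. Its jump vanishes wherever the meshes match. On a square with opposite diagonals, its nodal values depend only on $x$, so both traces are the same affine function. Thus $\jump{\varphi_\mu}=0$ on every membrane.

The support of $\varphi_\mu$ lies in at most $CR/h$ voxels, so $a(\varphi_\mu)\le C\tau\sigma R$. Different $\varphi_\mu$ have supports with disjoint interiors, and $\ell_\mu^\pm(\varphi_{\mu'})$ is $1$ for $\mu=\mu'$ and $0$ otherwise. For $u=\sum_\mu\xi_\mu\varphi_\mu$ we get $(r^++r^-)(u)=2|\xi|^2$ and $a(u)\le C\tau\sigma R|\xi|^2$. Therefore
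\begin{equation}\label{plus}
\|r^++r^-\|_*^2\ge\frac c{\tau\sigma R}\,|\xi|^2 .
\end{equation}

\smallskip\noindent
{\it The preconditioner gives both the same value.} Suppose that
\begin{equation}\label{sep}
\begin{gathered}
\rank\Crs<M,\quad\text{and, for all }J,J'\in\mathcal J,\\
\Loc\text{ couples no node on the plane }y=y_J^+\text{ to a node on the plane }y=y_{J'}^- .
\end{gathered}
\end{equation}
By the first condition we can choose $\xi\ne0$ with $\Crs r^-=0$. By the second, $(r^+)^T\Loc r^-=0$. Hence $(r^+)^T\B r^-=0$, and the quadratic form of $\B$ has the same value at the two nonzero vectors $r^+\pm r^-$. From \eqref{minus} and \eqref{plus},
\begin{equation}\label{key}
\cond(\B\K)\ge\frac{\|r^++r^-\|_*^2}{\|r^+-r^-\|_*^2}\ge c\,\frac{C_mh^3}{\tau\sigma R^2}=c\,\gamma\,\frac{h^2}{R^2}.
\end{equation}

\smallskip\noindent
{\it Choice of the intervals for a).} Let $\delta'=h\lceil\delta/h\rceil$, so that $\delta\le\delta'\le\min(2\delta,H)$. Take the intervals $[sH-\delta',sH+\delta']$ for $s=1,6,11,\dots$ with $s\le n-1$. Then $R\le4\delta$ and $|\mathcal J|\ge(n-1)/5\ge n/10$, so \eqref{count} gives $M\ge NH/(40h)$.

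The $y$-coordinates of the nodes of a local space lie in an open interval $(lH-\delta,(l+1)H+\delta)$ with $l\in\Z$. If this interval contains $sH-\delta'$, then $l+1\le s$, and it does not contain $sH+\delta'$. Nor can it contain endpoints of two different members of $\mathcal J$, because these are at least $3H$ apart. Thus \eqref{sep} holds, and \eqref{key} gives the bound. For $P_{ad}$, we take as $\Loc$ the sum of the local solvers and as $\Crs$ the coarse solver.

\smallskip\noindent
{\it Choice of the intervals for b).} Let $R=kH$, and take all the intervals $[2lR,(2l+1)R]$, $l=0,1,\dots$, that are contained in $[0,nH]$. There are $\lfloor(n/k+1)/2\rfloor\ge n/(3k)$ of them, so $M\ge NH/(12kh)$. Any two endpoints are at least $kH$ apart. Again \eqref{sep} holds, and \eqref{key} gives the bound.
\end{proof}

\begin{remark}
The proof uses only functionals supported on the membranes. For these, the dual norms of $\K$ and of its interface Schur complement coincide, so the theorem also holds for preconditioners of the Schur complement. A BDDC preconditioner with the cells as subdomains has the form in b) with $k=2$. Each local term acts on nodes located on the boundary of one cell, and the rank of the coarse term is at most the number of primal unknowns. With fewer than $H/(24h)$ primal unknowns per cell, its condition number on these meshes grows at least like $1/\tau$. Consequently, estimates independent of $\tau$ with a fixed number of primal unknowns per cell, such as those in \cite{bddc3}, cannot hold for arbitrary pairs of face triangulations. In three dimensions, matching nodes are not enough.
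\end{remark}

Theorems \ref{thm:cell} and \ref{thm:lower} give the same dependence on $\gamma$ when $\delta\ge h\log(H/h)$. For smaller overlaps they differ by at most one logarithm. For $\delta=H$, the three theorems and the inequality $\cond(P_{ad})\ge1$ give the following statement.

\begin{corollary}\label{cor:threshold}
Let $\delta=H$ and take the meshes of Theorem \ref{thm:lower} a). Let $\kappa(m)$ be the infimum of $\cond(P_{ad})$ over all coarse spaces of dimension at most $mN$. Then
\[
c\Big(1+\frac{C_mh^3}{\tau\sigma H^2}\Big)\le\kappa(m)\le C\Big(1+\frac{C_mh^3}{\tau\sigma H^2}\Big)\qquad\text{for }1\le m<\frac H{40h},
\]
while $\kappa(m)\le C$ for $m\ge CH/h$. The two upper bounds hold on all meshes that satisfy (A2).
\end{corollary}

\subsection{Iteration counts}

A large condition number does not always slow down the Preconditioned Conjugate Gradient (PCG) method. However, a polynomial in a short-range plus low-rank preconditioner is again of that form. This turns Theorem \ref{thm:lower} into a bound on iteration counts.

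\begin{corollary}\label{cor:cg}
For the cubic cells above, let $k,m,t$ be positive integers with
\[
(k+1)t\le n,\qquad12(k+1)\,m\,t^2<\frac Hh,\qquad3(k+1)^2t^2<c_*\gamma\frac{h^2}{H^2}.
\]
There are voxel meshes with the following property. Let $\B=\Loc+\Crs$ be any preconditioner in which $\Loc$ couples only nodes at distance less than $kH$ and $\rank\Crs\le mN$. Then, for some right-hand side, $t$ steps of PCG started from zero fail to halve the energy norm of the error.
\end{corollary}

\begin{proof}
Take the meshes of Theorem \ref{thm:lower} b) for $k'=(k+1)t$, and let $\lambda_s$ be the eigenvalues of $\B\K$ on $V/\R$. The squared error reduction after $t$ steps is $\min_P\sum_s\omega_sP(\lambda_s)^2$. Here $P$ ranges over the polynomials of degree at most $t$ with $P(0)=1$, and $\omega$ is the probability vector that describes the distribution of the initial error energy. Every probability vector occurs for some right-hand side.

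Suppose that the error is always halved. The sum is convex in $P$ and linear in $\omega$, so the minimax theorem gives a single $P$ with $|P(\lambda_s)|\le1/2$ for all $s$; this sharpness property of PCG is due to Greenbaum \cite{greenbaum}. Write $P(\lambda)=1-\lambda\pi(\lambda)$. Then $\B_t=\pi(\B\K)\B$ is symmetric, and the eigenvalues of $\B_t\K$ lie in $[1/2,3/2]$. Thus $\B_t$ is a preconditioner with $\cond(\B_t\K)\le3$.

The matrix $\K$ couples only nodes at distance at most $\sqrt3h<H$. Hence $\Loc_t=\pi(\Loc\K)\Loc$ couples only nodes at distance less than $k'H$. The telescoping identity
\[
(\B\K)^l\B-(\Loc\K)^l\Loc=\sum_{j=0}^l(\Loc\K)^j\,\Crs\,(\K\B)^{l-j}
\]
shows that the range of $\B_t-\Loc_t$ lies in the sum of the ranges of $(\Loc\K)^j\Crs$ for $0\le j<t$. Therefore $\rank(\B_t-\Loc_t)\le tmN<NH/(12k'h)$. Theorem \ref{thm:lower} b) now gives $\cond(\B_t\K)>3$, a contradiction.
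\end{proof}

For fixed $k$ and sufficiently many cells, the worst-case number of iterations needed to halve the error is thus at least of order
\[
\min\Big\{\gamma^{1/2}\frac hH,\ \Big(\frac H{mh}\Big)^{1/2}\Big\}.
\]
By Theorem \ref{thm:cell} with $\delta=H$, one coarse function per cell needs $O(1+\gamma^{1/2}h/H)$ iterations. This count has optimal order whenever the first term of the minimum is the smaller one.

\section{Conclusions}\label{sec:concl}

We have analyzed two-level preconditioners for piecewise linear composite DG discretizations on independently meshed, shape-regular polyhedral cells. One coarse function per cell gives the bound $CH/\delta$ in two and three dimensions when the meshes match or $\gamma\le1$. In three dimensions, a bound that is uniform in the time step on all such meshes requires of the order of $H/h$ coarse functions per cell, and this number is sufficient. The obstruction comes from the exactly integrated membrane term, which can transmit values along a non-matching membrane over long distances.

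The results are theoretical, and we report no numerical tests. We have not determined whether the logarithm in Theorem \ref{thm:cell} is needed for minimal overlap. The lower bounds do not apply to multilevel methods whose coarse levels have large total dimension, or to discretizations that modify the membrane integral, for example by a mortar projection. These are natural directions for further work.

\end{document}
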